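\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{N_{\rm critical}}
\newcommand{\ec}{\epsilon_{\rm critical}}

\title{Learning to Stop with Few Samples: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit discounted optimal stopping of i.i.d.\ offers with density proportional to
$\exp(-|x-\theta|^\alpha)$ and unknown location $\theta$. Russo, Zeevi and Zhang (2021) found the
critical number of exploratory samples at which the relative regret of the plug-in policy falls
from $1/2$ to $0$. We give a short proof of their theorem that uses only calculus and basic
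probability. The main step is to read the probability of stopping directly from the Bellman
equation of the \emph{estimated} model, which makes it unnecessary to study how the threshold
varies with the parameter. The same argument gives (i) the limiting regret at the critical sample
size, and (ii) the sufficiency of one sample for every $\alpha\in(0,1]$, which those authors proved
for $\alpha\in[1/2,1]$ and conjectured for smaller $\alpha$.
\end{abstract}

\section{Introduction}

\paragraph{The optimal stopping problem.}
A seller sees i.i.d.\ offers $X_1,X_2,\ldots$ one at a time and may accept only the current one.
Accepting at time $n$ pays $\gamma^nX_n$, where $\gamma\in(0,1)$. If the law of the offers is known,
it is classical that she should take the first offer to reach the solution $S$ of the Bellman
equation
\begin{equation}\label{eq:bellman0}
S=\gamma\,\E[\max\{X_1,S\}].
\end{equation}

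\paragraph{Stopping with an unknown parameter.}
If the law has an unknown location, she can spend $N$ offers estimating it and then solve
\eqref{eq:bellman0} in the fitted model. \citet{RZZ} analyze this policy as $\gamma\to1$, for
densities proportional to $\exp(-|x-\theta|^\alpha)$. Their main theorem says that for $\alpha>1$
there is a critical sample size, polylogarithmic in $1/(1-\gamma)$. Well above it the policy earns
almost all of the optimal value, and well below it the policy earns half. For $\alpha\in[1/2,1]$
they show that one sample is enough.

\paragraph{Main contributions.}
This paper proves both results in full by a shorter route. The task is to estimate the probability
that an offer clears the plug-in threshold. The original proof computes this probability at the true
threshold and then transports it to the plug-in threshold. That requires the distance between two
implicitly defined numbers. It is obtained by differentiating the Bellman equation in $\theta$ and
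controlling the derivative uniformly over a growing set of parameters. A second-order expansion of
the logarithm of the tail, with several cases according to $\alpha$, then turns the distance into a
probability. In all, the argument uses nine lemmas, four corollaries, two propositions, two
perturbation theorems and general results on M-estimators.

Our observation is that the transport can be skipped. The plug-in threshold solves its own Bellman
equation, and that equation already expresses the probability we need as a ratio of two tail
integrals; see \eqref{eq:key}. First-order asymptotics evaluate the ratio for all $\alpha>0$ at
once. What remains is one short perturbation theorem and one lemma on the estimator. Since the
restriction $\alpha\ge1/2$ never arises, we also obtain the extension to smaller $\alpha$ that is
conjectured in a footnote to Section~2 of \citet{RZZ}.

\paragraph{Related literature.}
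Two lines of work are relevant. The first concerns stopping with an unknown distribution. The
closest paper is \citet{RZZ}, which contains the only earlier proof of these theorems that we know
of. We owe to it the statements, the critical scales, and the plan of treating a deterministic error
first and averaging afterwards. The elementary facts \eqref{eq:bellman}, \eqref{eq:value},
\eqref{eq:tails} and \eqref{eq:size} below also have counterparts there, as does the idea of
comparing the stopping probability with $1-\gamma$. We prove all that we use. \citet{GZ} study
rank-based rules for nonparametric classes. More recently, \citet{KGP} analyze plug-in dynamic
programming with a confidence correction for an unknown rate parameter, and \citet{Pai} analyzes the
plug-in rule in the last-success problem. These three papers concern different, finite horizon
models.

The second line supplies the classical background. Full information asymptotics based on extreme
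value theory appear in \citet{KK} and, with discounting, in \citet{KR}. We need only the standard
Mills ratio calculation for a tail integral. Our treatment of the estimator is the monotone score
argument of \citet{Huber}, written out for the present family.

\paragraph{Organization of the paper.}
Sections~\ref{sec:model} and~\ref{sec:policy} define the model and the policy.
Section~\ref{sec:main} states the sample complexity theorems, and Section~\ref{sec:pert} states the
perturbation theorem behind them. Section~\ref{sec:disc} discusses what is left open. The proofs
are in Appendices~\ref{app:pert} and~\ref{app:main}. Appendix~\ref{app:extra} collects side remarks
on which the proofs do not depend.

\section{Problem Formulation}\label{sec:model}

\paragraph{The model and notation.}
Fix a known $\alpha>0$ and an unknown $\theta\in\mathbb{R}$. The offers are $X_i=\theta+Z_i$, where
$Z,Z_1,Z_2,\ldots$ are i.i.d.\ with density $f(z)=C_0e^{-|z|^\alpha}$. Write
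\[
P(x)=\Prob(Z\ge x),\qquad G(x)=\E[(Z-x)_+]=\int_x^\infty P(y)\,dy,\qquad
\psi(z)=\alpha\operatorname{sgn}(z)|z|^{\alpha-1},
\]
so that $f'=-\psi f$ away from the origin, and everywhere if $\alpha>1$. Also put
\[
\delta=\frac{1-\gamma}{\gamma},\qquad L=\log\frac1{1-\gamma},\qquad a=L^{1/\alpha}.
\]
Limits are taken as $\gamma\to1$ unless stated otherwise. We write $u\sim v$ if $u/v\to1$, and
$u=\omega(v)$ if $u/v\to\infty$.

\paragraph{Threshold rules.}
In the model with location $t$, equation \eqref{eq:bellman0} reads $S=\gamma(S+G(S-t))$, that is,
\begin{equation}\label{eq:bellman}
\delta S=G(S-t).
\end{equation}
Since $G$ is positive, continuous and decreasing, there is exactly one solution $S(t)$, and
$S(t)>0$.

Under the true location $\theta$, a rule with threshold $s$ stops in each period with probability
$p=P(s-\theta)$. Its expected reward is therefore
\begin{equation}\label{eq:value}
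V(s)=\sum_{n\ge1}\gamma^n(1-p)^{n-1}\,\E[X_1;X_1\ge s]
=\frac{\E[X_1;X_1\ge s]}{p+\delta}
=\frac{p}{p+\delta}\left(s+\frac{G(s-\theta)}{P(s-\theta)}\right).
\end{equation}
By \eqref{eq:bellman}, $\E[X_1;X_1\ge s]\le pS(\theta)+\E[(X_1-S(\theta))_+]=(p+\delta)S(\theta)$,
with equality at $s=S(\theta)$. Thus $V(s)\le V(S(\theta))=S(\theta)$.

\paragraph{Performance metric.}
The benchmark is the reward $S(\theta)$ of the full information rule. The relative regret of a
stopping time $\tau$ is
\[
\Rc(\theta,\gamma,\tau)=1-\frac{\E[\gamma^\tau X_\tau]}{S(\theta)}.
\]

\section{The Plug-in Policy}\label{sec:policy}

The policy rejects the first $N=N(\gamma)$ offers, computes the maximum likelihood estimate
$\hat\theta_N=\arg\min_t\sum_{i\le N}|X_i-t|^\alpha$, and stops at\footnote{This is Algorithm~1 of
\citet{RZZ}, and the rule analyzed in their proofs. Their displayed formula has $n\ge N$ instead.
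The limits are the same; see Appendix~\ref{app:extra}.}
\[
\tau_N=\min\{n>N: X_n\ge S(\hat\theta_N)\}.
\]
Let $\hat\epsilon_N=\hat\theta_N-\theta$, and let
\[
r_\gamma(\epsilon)=\frac{V(S(\theta+\epsilon))}{S(\theta)}\in[0,1]
\]
be the fraction of the optimal value that survives an error $\epsilon$ in the location. Conditioning
on the first $N$ offers gives
\begin{equation}\label{eq:average}
\Rc(\theta,\gamma,\tau_N)=1-\gamma^N\,\E[r_\gamma(\hat\epsilon_N)].
\end{equation}

\section{Main Results: Sample Complexity}\label{sec:main}

\paragraph{Light tails.}
The critical sample size is
\[
\Nc=\left(\frac{L^{1-1/\alpha}}{\log L}\right)^2 .
\]
Parts (i) and (ii) below are Theorem~1 of \citet{RZZ}. Part (iii) connects them and comes from the
same computation. Let $\Phi$ denote the standard normal distribution function.

\begin{thm}[Sample complexity for light tails]\label{thm:light}
Let $\alpha>1$ and $\theta\in\mathbb{R}$.
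\begin{itemize}
\item[(i)] If $N=\omega(1)$ and $N=o(\Nc)$, then $\Rc(\theta,\gamma,\tau_N)\to1/2$.
\item[(ii)] If $N=\omega(\Nc)$ and $N=o(1/(1-\gamma))$, then $\Rc(\theta,\gamma,\tau_N)\to0$.
\item[(iii)] If $N/\Nc\to c\in(0,\infty)$, then
$\Rc(\theta,\gamma,\tau_N)\to1-\Phi(\sqrt{\kappa c})$, where
\[
\kappa=\E|Z|^{2\alpha-2}=\frac{\Gamma(2-1/\alpha)}{\Gamma(1/\alpha)}.
\]
\end{itemize}
\end{thm}

\paragraph{Heavy tails.}
The next statement is Theorem~2 of \citet{RZZ} when $\alpha\ge1/2$, and their conjecture when
$\alpha<1/2$.

\begin{thm}[One sample is enough]\label{thm:heavy}
Let $0<\alpha\le1$ and $\theta\in\mathbb{R}$. Then $\Rc(\theta,\gamma,\tau_1)\to0$.
\end{thm}

\section{Theoretical Foundations: Perturbation Analysis from One Identity}\label{sec:pert}

Both theorems hold because $r_\gamma$ is asymptotically a step function, which drops from $1$ to $0$
at
\[
\ec=\frac{\log L}{\psi(a)}=\frac{\log L}{\alpha L^{1-1/\alpha}}=\frac1{\alpha\sqrt{\Nc}}.
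\]
The following version of Theorems~3 and~4 of \citet{RZZ} treats errors of both signs together.

\begin{thm}[Phase transition in the error]\label{thm:pert}
Let $\alpha>0$ and $\theta\in\mathbb{R}$, and let $\epsilon=\epsilon(\gamma)$ be any real function
with $\epsilon=o(a)$. Then
\[
r_\gamma(\epsilon)\to
\begin{cases}
1&\text{if }\limsup\epsilon/\ec<1,\\
0&\text{if }\liminf\epsilon/\ec>1.
\end{cases}
\]
\end{thm}

\paragraph{The probability of stopping.}
Let $s=S(\theta+\epsilon)$ be the threshold in use, and set $x=s-\theta$. The probability of
stopping in a given period is $p=P(x)$. Equation \eqref{eq:bellman} at the \emph{perturbed} location
says that $\delta s=G(x-\epsilon)$. Dividing, we obtain the exact identity
\begin{equation}\label{eq:key}
\boxed{\ \frac p\delta=\frac{s\,P(x)}{G(x-\epsilon)}\ }
\end{equation}
The true threshold $S(\theta)$ does not appear, and the arguments of $P$ and $G$ differ by exactly
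$\epsilon$. This is why the crude estimate $s\sim a$ is enough, even though the uncertainty it
leaves in $s$ can be far larger than $\ec$.

\paragraph{Outline of the proofs.}
Appendix~\ref{app:pert} shows that $r_\gamma(\epsilon)\sim p/(p+\delta)$, and evaluates
\eqref{eq:key} to decide whether $p/\delta$ tends to $\infty$ or to $0$. Appendix~\ref{app:main}
inserts the resulting step function into \eqref{eq:average}. The limiting regret is then the
limiting probability that $\hat\epsilon_N$ exceeds $\ec$.

\section{Discussion and Open Problems}\label{sec:disc}

Identity \eqref{eq:key} holds in any location family with finite mean and unbounded right tail. The
particular density matters only for evaluating the two tail integrals and for the law of the
estimator, so the method may be of use for other families. Our results are limits, and we make no
claim about their accuracy at moderate horizons. We also keep $\alpha$ known. The question of
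\citet{RZZ} about estimating it together with $\theta$ is not addressed here.

\appendix

\section{Proof of Theorem \ref{thm:pert}}\label{app:pert}

\paragraph{Step 1: the tails.}
For every real $k$, l'H\^opital's rule gives
$\int_x^\infty y^kf(y)\,dy\sim x^kf(x)/\psi(x)$ as $x\to\infty$. Indeed, both sides tend to $0$, and
the right side has derivative $-x^kf(x)(1+O(x^{-\alpha}))$. Taking $k=0$, and then integrating the
result with $k=1-\alpha$, we get
\begin{equation}\label{eq:tails}
P(x)\sim\frac{f(x)}{\psi(x)},\qquad G(x)\sim\frac{f(x)}{\psi(x)^2}\qquad(x\to\infty).
\end{equation}

\paragraph{Step 2: the size of the threshold.}
Let $t=o(a)$, fix $b>0$, and compare the two sides of \eqref{eq:bellman} at $S=ba$. We have
$\log(\delta ba)\sim-L$, while $\log G(ba-t)\sim-b^\alpha L$ by \eqref{eq:tails}. So the decreasing
function $S\mapsto G(S-t)-\delta S$ is eventually positive at $ba$ if $b<1$, and eventually negative
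there if $b>1$. Hence
\begin{equation}\label{eq:size}
S(t)\sim a\qquad\text{whenever }t=o(a).
\end{equation}

\paragraph{Step 3: the identity.}
Let $s=S(\theta+\epsilon)$, $x=s-\theta$ and $p=P(x)$. By \eqref{eq:size}, each of $S(\theta)$, $s$,
$x$ and $x-\epsilon$ is asymptotic to $a$. Note that $a\psi(a)=\alpha L$. By \eqref{eq:tails},
$G(x)/P(x)\sim1/\psi(a)=o(a)$, so \eqref{eq:value} gives
\begin{equation}\label{eq:r}
r_\gamma(\epsilon)\sim\frac p{p+\delta}.
\end{equation}
By \eqref{eq:key} and \eqref{eq:tails},
\[
\frac p\delta=\frac{s\,P(x)}{G(x-\epsilon)}
\sim a\psi(a)\,\frac{f(x)}{f(x-\epsilon)}
=\alpha L\,e^{(x-\epsilon)^\alpha-x^\alpha}.
\]
By the mean value theorem, $x^\alpha-(x-\epsilon)^\alpha=\epsilon\psi(\xi)$ for some $\xi$ between
$x-\epsilon$ and $x$. Then $\xi\sim a$, so $\psi(\xi)\sim\psi(a)=(\log L)/\ec$, and
\begin{equation}\label{eq:power}
\frac p\delta\sim\alpha\,L^{\,1-(1+o(1))\,\epsilon/\ec}.
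\end{equation}
This tends to $\infty$ if $\limsup\epsilon/\ec<1$, and to $0$ if $\liminf\epsilon/\ec>1$. The theorem
now follows from \eqref{eq:r}.\qed

\section{Proofs of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
For $\alpha\le1$ we have $\ec\to\infty$, so Theorem~\ref{thm:pert} gives $r_\gamma(\epsilon)\to1$ for
each fixed $\epsilon\in\mathbb{R}$. Since $\hat\epsilon_1=Z_1$, bounded convergence in
\eqref{eq:average} finishes the proof.
\end{proof}

For Theorem~\ref{thm:light} we need the asymptotic normality of the estimator. We prove it by the
method of \citet{Huber}.

\begin{lemma}\label{lem:mle}
Let $\alpha>1$ and $I=\E[\psi(Z)^2]=\alpha^2\kappa$. As $N\to\infty$,
$\Prob(\sqrt{NI}\,\hat\epsilon_N\le y)\to\Phi(y)$ uniformly in $y\in\mathbb{R}$.
\end{lemma}

\begin{proof}
The error $\hat\epsilon_N$ is the zero of the continuous, strictly decreasing function
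$u\mapsto\sum_{i\le N}\psi(Z_i-u)$. Fix $y$ and put $u=y/\sqrt{NI}$. Then $\hat\epsilon_N\le u$ if
and only if
\begin{equation}\label{eq:score}
\frac1{\sqrt{NI}}\sum_{i\le N}\psi(Z_i)+\frac1{\sqrt{NI}}\sum_{i\le N}D_u(Z_i)\le0,
\qquad\text{where }D_u(z)=\psi(z-u)-\psi(z).
\end{equation}
Since $\psi$ is odd, the first term is asymptotically standard normal by the central limit theorem.
As $u\to0$, dominated convergence gives
\[
\E[D_u(Z)^2]\to0,\qquad
\frac{\E[D_u(Z)]}{u}=\int\psi(z)\,\frac{f(z+u)-f(z)}{u}\,dz\to\int\psi f'=-I.
\]
(For $|u|\le1$, both integrands are bounded by a constant times
$(|z|+1)^{2\alpha-2}e^{-(|z|-1)_+^\alpha}$.) So the second term in \eqref{eq:score} has mean tending
to $-y$ and variance tending to $0$, and the probability of \eqref{eq:score} tends to $\Phi(y)$.
Pointwise convergence of distribution functions to a continuous one is uniform.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
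For $\alpha>1$ we have $\ec\to0$, $\Nc\to\infty$ and $\Nc=o(1/(1-\gamma))$. So in all three cases
$N\to\infty$, $\gamma^N\to1$, and $N/\Nc\to c$ for some $c\in[0,\infty]$.

Fix $\eta\in(0,1)$. Theorem~\ref{thm:pert} applies to every choice of $\epsilon(\gamma)\in[-1,1]$,
and in particular to a nearly worst choice for each $\gamma$. Hence $r_\gamma\to1$ uniformly on
$[-1,(1-\eta)\ec]$, and $r_\gamma\to0$ uniformly on $[(1+\eta)\ec,1]$. Moreover $0\le r_\gamma\le1$,
and $\Prob(|\hat\epsilon_N|>1)\to0$ by Lemma~\ref{lem:mle}. Therefore
\[
\Prob\big(\hat\epsilon_N\le(1-\eta)\ec\big)-o(1)
\;\le\;\E[r_\gamma(\hat\epsilon_N)]\;\le\;
\Prob\big(\hat\epsilon_N\le(1+\eta)\ec\big)+o(1).
\]
Since $\sqrt{NI}\,\ec=\sqrt{\kappa N/\Nc}$, Lemma~\ref{lem:mle} shows that the two bounds tend to
$\Phi((1\mp\eta)\sqrt{\kappa c})$, where $\Phi(\infty)=1$. Letting $\eta\downarrow0$ and using
\eqref{eq:average}, we conclude that
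\[
\Rc(\theta,\gamma,\tau_N)\to1-\Phi(\sqrt{\kappa c}).
\]
This is (iii) for $0<c<\infty$. The limit equals $1/2$ for $c=0$ and $0$ for $c=\infty$, which gives
(i) and (ii).
\end{proof}

\section{Further Remarks}\label{app:extra}

\paragraph{Uniformity in the location.}
Appendix~\ref{app:pert} uses only that $\theta=o(a)$, and the law of $\hat\epsilon_N$ does not depend
on $\theta$. So $\theta$ may vary with $\gamma$ subject to $\theta=o(a)$. In particular, all three
theorems hold uniformly over compact sets of locations.

\paragraph{Bounded sample sizes.}
The hypothesis $N=\omega(1)$ can be dropped from Theorem~\ref{thm:light}(i). For $\alpha>1$ and fixed
$\epsilon$, Theorem~\ref{thm:pert} gives $r_\gamma(\epsilon)\to\mathbf{1}\{\epsilon\le0\}$. For fixed
$N$, we have $\Prob(\hat\epsilon_N\le0)=\Prob(\sum_{i\le N}\psi(Z_i)\le0)=1/2$, because the sum is
symmetric and has no atoms. So the regret tends to $1/2$ by bounded convergence. In general, every
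sequence $\gamma_k\to1$ has a subsequence along which $N$ is constant or tends to infinity, and the
limit is $1/2$ in either case.

\paragraph{Large overestimates.}
The second case of Theorem~\ref{thm:pert} does not need $\epsilon=o(a)$. By \eqref{eq:bellman},
$S(t)$ increases with $t$. So the upper bound
$r_\gamma(\epsilon)\le\E[X_1;X_1\ge s]/(\delta S(\theta))$, with $s=S(\theta+\epsilon)>0$, only grows
if we replace $\epsilon$ by $\min\{\epsilon,2\ec\}$, which is $o(a)$. After this replacement, Step~3
shows that the bound is asymptotic to $p/\delta$ and tends to $0$. This recovers Theorems~3 and~4 of
\citet{RZZ} in full.

\paragraph{Allowing a stop at time $N$.}
Replacing $n>N$ by $n\ge N$ changes $\tau_N$ only on the event $A=\{X_N\ge S(\hat\theta_N)\}$. On $A$,
the new rule earns $\gamma^NX_N$, and the old rule has conditional expected reward in
$[0,S(\theta)]$. So the regret changes by at most $\E|X_1|/S(\theta)+\Prob(A)$. In
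Theorems~\ref{thm:light} and~\ref{thm:heavy} the estimates $\hat\theta_N$ are bounded in probability,
so both terms tend to $0$ by \eqref{eq:size}.

\end{document}
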